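# When Liquidity Suppliers Can Wait

Claude

*Autonomous unpublished manuscript*

### Public Information and the Cost of a Committed Auction Order

**Abstract.** We study a committed order that clears in a uniform-price auction after a continuous-time trading game. Public information follows an arbitrary filtration, impact is transient, and risk-neutral suppliers choose their schedules and activation dates. Under a no-manipulation condition and a finite-mean activation-cost law without positive atoms, open-loop equilibrium flows exist and are unique. We then test the three favorable information rankings of the one-date game in Qureshi (2026). Suppose the institution trades only at the auction and suppliers take prices as given. Anticipation never raises expected cost, across all targets, information flows, and supplier charges, if and only if pre-event cross-impact is a scalar multiple of auction impact with multiple at most one. For one asset with pre-event impact strictly below auction impact, every refinement weakly lowers cost if and only if activation is free. Otherwise an earlier announcement of the exact target can raise cost, as can a signal that never changes the forecast. With zero pre-event impact and a positive cost floor, earlier Gaussian information about a centered Gaussian target can also be harmful. Finally, one large supplier can overturn the comparison with no anticipation by trading ahead of late entrants.

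**Keywords:** sunshine trading, irreversible entry, public information, transient impact, closing auctions.

**Mathematics Subject Classification (2020):** 91G15, 91A16, 60G40.

## 1. Introduction

News about a committed rebalance arrives in stages. The direction may be known well before the size. A prospective supplier therefore decides whether to prepare inventory, when to start, and how fast to trade. Its decision depends on the current forecast and on what it expects to learn later. The institution's bill depends on all of these responses.

Qureshi (2026) analyzes this problem with one decision date and a prescribed schedule. That paper shows that optional supply can make information harmful, and it identifies three favorable scalar rankings. Every refinement helps when the roster is fixed. Every signal weakly improves on no information for a centered target. Gaussian precision helps for a centered Gaussian target. Waiting and schedule choice are left to a separate model.

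We formulate that model and prove that its equilibrium flows are unique (Theorem 2). We then determine what remains of the three rankings. Every result uses Assumption 1 below.

**C1. An exact guarantee against anticipation.** Let the institution trade only at the auction, and let suppliers take prices as given. Anticipation is harmless for every target, information flow, and supplier charge exactly when the impact kernel is proportional to auction impact and no larger (Theorem 4). For one asset, this says that an instantaneous pre-event trade moves the price by no more than an auction trade. The scalar guarantee extends to a pretrading institution when cumulative impact is moderate, or when decay is exponential and all information arrives initially (Proposition 5).

**C2. Costly activation rules out a general ranking.** Consider one asset with pre-event impact strictly below auction impact. In the setting of C1, all refinements are favorable if and only if activation is free (Theorem 7). The adverse half also holds with a pretrading institution and large suppliers. It applies even to an economy in which every one-date refinement is beneficial. Harm can come from announcing the exact target earlier, or from a pure variance forecast. The Gaussian ranking fails as well, already with zero pre-event impact, whenever activation costs have a positive floor (Theorem 8).

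**C3. Strategic size and late entry.** One large supplier can make an anticipated auction order more expensive than a surprise, although the condition in C1 holds (Theorem 10). For one asset under that condition, this cannot happen with permanent impact, with exponential decay and only initial information, or with completely monotone decay and a sufficiently thin auction (Theorem 9).

Section 2 discusses earlier work. Sections 3 and 4 define and solve the game. Sections 5, 6, and 7 prove the three contributions.

## 2. Institutional motivation and related literature

### 2.1 An order fixed in time and learned in stages

Index funds and daily-reset funds commonly execute in the closing auction to limit tracking error (Fiechtner and Blanchet, 2026; Zhao, 2026). This motivates an institution that trades only at the auction. We also allow the pretrading institution of Qureshi (2026). In both cases the target does not respond to execution prices.

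The impact condition in C1 is a substantive restriction. Zhao (2026) estimates Korean closing-auction impact at 0.43 of session impact. That ratio lies outside both this condition and Assumption 1.

### 2.2 Anticipation, speculation, and irreversible entry

Admati and Pfleiderer (1991) show how preannouncement can attract liquidity. Brunnermeier and Pedersen (2005) show how it can attract predators. Schöneborn and Schied (2009), Bessembinder et al. (2016), Strehle (2016), and Campbell and Nutz (2025) study these forces with a given set of traders.

Theorem 4 is related to Friedman's (1953) claim that profitable speculation stabilizes prices. Telser (1959) and Farrell (1966) establish versions for linear demand, and Lien (1984) reexamines lagged demand. Hart and Kreps (1986) show that rational speculation can destabilize. Our proof starts from the Telser–Farrell profit identity and weights each date by its effect on the auction price. It uses the fact, standard in input–output stability theory, that a decreasing weight preserves positivity of a causal operator (Desoer and Vidyasagar, 1975).

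The value of waiting is developed by Bernanke (1983). Leahy (1993) and Baldursson and Karatzas (1997) aggregate competitive entry times into one capacity problem. Lemma 1 uses their idea. Yu et al. (2025) treat major–minor stopping games by entropy regularization.

**Table 1.** The closest models.

| Reference | Setting | Addition here |
|---|---|---|
| Qureshi (2026) | One signal date, prescribed schedule, optional activation | Arbitrary information flows, free schedules, activation at stopping times |
| Fiechtner and Blanchet (2026) | Closed-loop game with a fixed roster, one announcement, and numerical cost comparisons | Open-loop play with costly entry and an exact cost criterion |
| Zhao (2026) | Price takers harm a fund whose order responds to the price | An exogenous target and comparisons across information flows |

## 3. A game with free schedules and irreversible entry

### 3.1 Information, timing, and admissible rates

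There are $d$ assets. The target $D\in L^2(\mathbb R^d)$ is revealed at time $T$. An *information flow* is a complete right-continuous filtration $(\mathcal F_t)_{0\le t<T}$ observed by everyone. A flow *refines* another if its $\sigma$-fields contain the other's at every date. Write $\mathbb E_t$ for conditional expectation and $M_t=\mathbb E_tD$.

Trading rates belong to the Hilbert space $\mathcal H$ of progressively measurable processes with
$$\langle x,x'\rangle=\mathbb E\int_0^Tx_t^\top x'_t\,dt .$$
There are three kinds of traders.

- The institution trades at rate $u$ and completes $D$ at the auction. It is *auction-only* if $u=0$ is imposed, and *pretrading* if it chooses $u$.
- Small suppliers have total mass one. A supplier with activation cost $f$ chooses a stopping time $\tau\le T$. If $\tau<T$, it pays $f$ and trades freely on $[\tau,T)$. Their aggregate rate is $n$.
- There are $N\ge0$ large suppliers, active from time zero, with rates $v_1,\dots,v_N$.

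Suppliers liquidate at the auction. A rate $x$ incurs a running charge $x^\top\Theta x/2$ for a small supplier. The corresponding matrices are $\Theta_0$ for the institution and $\Theta_j$ for large supplier $j$.

Equilibrium is open-loop. Small suppliers take the price processes as given. Each large trader takes the other traders' rate processes as given.

### 3.2 Transient impact and the auction

Let $w=u+n+\sum_jv_j$. Relative to the unaffected price, the pre-event price and the auction price are
$$I_t=(Vw)_t:=\int_0^tG(t-s)w_s\,ds,\qquad p=I_T+\Lambda\Big(D-\int_0^Tw_t\,dt\Big).$$
Equivalently,
$$p=\Lambda D-y(w),\qquad y(w)=\int_0^TR_tw_t\,dt,\qquad R_t=\Lambda-G(T-t).\tag{1}$$

**Assumption 1.** The matrix $\Lambda$ and all charge matrices are symmetric positive definite. The kernel $G$ is $C^1$ on $[0,\infty)$, symmetric positive semidefinite, and nonincreasing in the Loewner order. It satisfies $G(0)\preceq2\Lambda$ and
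$$\|\nu\|_G^2:=\iint\nu(dt)^\top G(|t-s|)\,\nu(ds)\ge0$$
for every finite vector measure $\nu$ with compact support. Activation costs have a distribution function $F$ on $[0,\infty)$ with finite mean and no atom in $(0,\infty)$.

The displayed inequality is the usual no-manipulation condition (Alfonsi, Klöck, and Schied, 2016). The case $F(0)=1$ is a fixed roster. When $d=1$, write $\lambda,\eta,\eta_j$ for $\Lambda,\Theta,\Theta_j$, and put $\kappa=G(0)$. Qureshi (2026) uses $G(t)=\kappa e^{-\rho t}$.

### 3.3 Cash objectives

The expected gain from buying at $t$ and selling at the auction is the *spread*
$$X_t=\mathbb E_tp-I_t=\Lambda M_t-(Bw)_t,\qquad (Bw)_t=(Vw)_t+\mathbb E_ty(w).$$
The operator $B$ is bounded on $\mathcal H$, with adjoint
$$(B^*v)_t=\mathbb E_t\Big[\int_t^TG(s-t)v_s\,ds+R_t\int_0^Tv_s\,ds\Big].$$
A supplier trading at rate $x$ earns $\langle x,X\rangle$ before charges. The institution's expected expenditure is
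$$\mathcal C=\mathcal C^\varnothing-\langle RM,w\rangle-\langle u,X\rangle+\tfrac12\langle u,\Theta_0u\rangle,\qquad \mathcal C^\varnothing=\mathbb E[D^\top\Lambda D].\tag{2}$$
Thus $\mathcal C^\varnothing$ is the bill without pre-event trading. For a centered target, it is also the equilibrium bill under no information.

Identify a rate $w$ with the measure $w\,dt$, and put $W=\int_0^Tw\,dt$. Along each path,
$$\int_0^Tw^\top Vw\,dt+W^\top y(w)=\tfrac12\|w-W\delta_T\|_G^2+W^\top\big(\Lambda-\tfrac12G(0)\big)W\ge0.\tag{3}$$
Taking expectations gives $\langle w,Bw\rangle\ge0$.

## 4. Equilibrium

### 4.1 Aggregating entry times

An active small supplier trades at rate $\Theta^{-1}X_t$ and earns $\pi(X_t)=X_t^\top\Theta^{-1}X_t/2$ per unit of time. Its entry time maximizes
$$U_f(\tau)=\mathbb E\Big[\int_\tau^T\pi(X_t)\,dt-f\mathbf 1_{\{\tau<T\}}\Big].$$
Index suppliers by rank $\xi\in(0,1)$, with cost quantile $f_\xi$, and put $\Gamma(\alpha)=\int_0^\alpha f_\xi\,d\xi$. Let $\mathcal A$ be the set of adapted, right-continuous, nondecreasing processes with values in $[0,1]$. With $\bar a=\sup_{t<T}a_t$, define
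$$L(X,a)=\mathbb E\Big[\int_0^Ta_t\pi(X_t)\,dt-\Gamma(\bar a)\Big],\qquad \Pi(X)=\sup_{a\in\mathcal A}L(X,a).$$

**Lemma 1 (Supply).** *The supremum is attained. The maximizers are exactly the entered-mass processes of profiles in which almost every supplier enters optimally. The flow $S(X)=a\,\Theta^{-1}X$ is the same for all maximizers. The function $\Pi$ is convex, continuous, and Gâteaux differentiable with gradient $S$. If $X^k\to X$ in $\mathcal H$, then $S(X^k)\to S(X)$ weakly.*

*Proof.* The set $\mathcal A$ is convex, bounded, and closed in $L^2(dt\otimes d\mathbb P)$, hence weakly compact. The functional
$$\mathbb E\Gamma(\bar a)=\sup_{0<\delta<T}\delta^{-1}\,\mathbb E\int_{T-\delta}^T\Gamma(a_t)\,dt$$
is convex and lower semicontinuous. A maximizer therefore exists.

A measurable profile $(\tau_\xi)$ generates $a_t=\int\mathbf 1_{\{\tau_\xi\le t\}}d\xi$. Activating a mass $\bar a$ costs at least $\Gamma(\bar a)$, so $\int U_{f_\xi}(\tau_\xi)\,d\xi\le L(X,a)$. Conversely, every $a\in\mathcal A$ is generated by $\tau_\xi=\inf\{t:a_t\ge\xi\}\wedge T$, with equality. Each $U_f(\tau)$ is affine and $1$-Lipschitz in $f$, so nearly optimal times can be chosen piecewise constant in $f$. Hence $\Pi(X)=\int U^*_{f_\xi}d\xi$, where $U_f^*=\sup_\tau U_f(\tau)$. This proves the correspondence.

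The function $U^*_f$ is convex in $f$. Since $F$ has no positive atom, almost every type has $f=0$ or is a point of differentiability. For such a type, all optimal times have the same gross profit, namely $U_0^*$ or $U^*_f-f\,\partial_fU^*_f$. Let $\tau$ and $\sigma$ be optimal. The identity
$$U_f(\tau\wedge\sigma)+U_f(\tau\vee\sigma)=U_f(\tau)+U_f(\sigma)$$
shows that their minimum and maximum are optimal. Equal gross profits force $X=0$ almost everywhere between them. Thus $S(X)$ is well defined.

The function $\Pi$ is a supremum of convex functions and satisfies $0\le\Pi(X)\le\mathbb E\int\pi(X)\,dt$. It is therefore convex and continuous, and $S(X)$ is a subgradient. If $X^k\to X$, every weak limit point of the corresponding maximizers maximizes $L(X,\cdot)$. This gives weak convergence of $S(X^k)$. Finally, for $\epsilon>0$,
$$\langle S(X),Z\rangle\le\frac{\Pi(X+\epsilon Z)-\Pi(X)}\epsilon\le\langle S(X+\epsilon Z),Z\rangle,$$
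which proves differentiability. ∎

### 4.2 Existence and uniqueness

**Theorem 2 (Unique equilibrium flows).** *For every target and information flow, an equilibrium exists and its rates $(u,v_1,\dots,v_N,n)$ are unique. They are characterized by*
$$n=S(X),\qquad(\Theta_j+B^*)v_j=X,\qquad(\Theta_0+B^*)u=X+RM,\tag{4}$$
*where $u=0$ replaces the last equation for an auction-only institution. If admissible pairs $(\Lambda,G)$ converge uniformly on $[0,T]$ to an admissible pair, the rates converge weakly.*

*Proof.* By (3), each large trader minimizes a strictly convex quadratic. Together with Lemma 1, this makes (4) necessary and sufficient.

Let $\Phi$ be the convex conjugate of $\Pi$. Then $\Phi(0)=0$ and $\Phi(n)\ge\langle n,\Theta n\rangle/2$. Moreover, $n=S(X)$ is equivalent to $X\in\partial\Phi(n)$.

Write $v_0=u$ and $x=(v_0,\dots,v_N,n)$, omitting $v_0$ in the auction-only case. Let $\mathcal Tx$ have components $(\Theta_j+B^*)v_j+Bw$ and last component $Bw$. Let $b$ have components $\Lambda M$, with $RM$ added for the institution. Then (4) becomes
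$$\langle\mathcal Tx-b,x'-x\rangle+\Phi(n')-\Phi(n)\ge0\quad\text{for all }x'.\tag{5}$$
By (3), $\langle\mathcal Tx,x\rangle\ge\sum_j\langle v_j,\Theta_jv_j\rangle$. Hence
$$\langle\mathcal Tx,x\rangle+\Phi(n)\ge c\|x\|^2,$$
where $c>0$ depends only on the charges. The sum of a bounded monotone linear operator and the subdifferential of a proper closed convex function is maximal monotone. A coercive maximal monotone operator is onto (Brezis, 1973, Chapter II). Thus (5) has a solution, and taking $x'=0$ gives
$$\|x\|\le\|b\|/c.\tag{6}$$

For two solutions, subtraction gives $\langle\mathcal T\Delta x,\Delta x\rangle+\langle\Delta X,\Delta n\rangle=0$. Both terms are nonnegative, so $\Delta v_j=0$ and $\langle\Delta X,\Delta n\rangle=0$. The last quantity is the sum of the nonnegative gaps
$$\Pi(X^2)+\Phi(n^1)-\langle X^2,n^1\rangle,\qquad\Pi(X^1)+\Phi(n^2)-\langle X^1,n^2\rangle.$$
Both vanish. Hence $n^1\in\partial\Pi(X^2)=\{n^2\}$.

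Under the stated convergence, $\mathcal T$ and $b$ converge in norm, and (6) bounds the solutions. Both $\langle\mathcal Tx,x\rangle$ and $\Phi$ are weakly lower semicontinuous. Every weak limit point therefore solves the limiting inequality (5), and uniqueness identifies it. ∎

**Lemma 3 (Centering).** *Take a game with horizon $h\le T$ and move it to $[T-h,T)$. Multiply its target by an independent symmetric sign that is revealed at $T-h$, and reveal nothing earlier. The new target is centered, and $\mathcal C$ and $\mathcal C^\varnothing$ are unchanged.*

*Proof.* Multiply the original rates by the sign and set them to zero before $T-h$. Before that date, every term in (4) vanishes by symmetry, and early entry earns nothing. Afterward, conditional on the sign, the equilibrium conditions are the original ones. ∎

## 5. Anticipation versus surprise

### 5.1 The exact criterion

**Theorem 4 (Guarantee against anticipation).** *Let $N=0$ and let the institution be auction-only. Fix $T,\Lambda,G,F$. The following statements are equivalent.*

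1. *$\mathcal C\le\mathcal C^\varnothing$ for every charge matrix $\Theta$, target, and information flow.*
2. *$G(t)=g(t)\Lambda$ on $[0,T]$ for a scalar function $g$ with $g(0)\le1$.*

*Under the second statement, put $r_t=1-g(T-t)$ and $y=y(n)$. Then*
$$\mathcal C^\varnothing-\mathcal C\ge\mathbb E[y^\top\Lambda^{-1}y]+\langle rn,\Theta n\rangle,\qquad \mathbb E[p^\top\Lambda^{-1}p]\le\mathcal C.\tag{7}$$
*If it fails, the first statement fails for a centered two-point target revealed at a single date.*

*Proof.* Suppose the second statement holds, and put $\Delta=\mathbb E[p^\top\Lambda^{-1}y]$. Since $\Lambda D=p+y$ and $\mathcal C=\mathbb E[D^\top p]$,
$$\mathcal C=\mathbb E[p^\top\Lambda^{-1}p]+\Delta,\qquad\mathcal C^\varnothing-\mathcal C=\mathbb E[y^\top\Lambda^{-1}y]+\Delta.$$
Proportionality gives $\Lambda^{-1}y=\int r_tn_t\,dt$. Therefore
$$\Delta=\langle rX,n\rangle+\langle rI,n\rangle.$$
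Since $n=a\Theta^{-1}X$ with $0\le a\le1$, we have $X^\top n\ge n^\top\Theta n$. The weight $r$ is nonnegative and nonincreasing. Integration by parts gives, along every path,
$$\int_0^Tr_tI_t^\top n_t\,dt=\frac{r_T}2\|n\|_G^2+\frac12\int_0^T(-r'_s)\,\|n\mathbf 1_{[0,s]}\|_G^2\,ds\ge0.\tag{8}$$
Thus $\Delta\ge\langle rn,\Theta n\rangle\ge0$, which proves (7).

Conversely, assume the first statement. Fix $h\in(0,T]$, a vector $e\ne0$, and $\Theta\succ0$. Consider horizon $h$, the known target $e/\delta$, and the charge $\Theta/\delta$. Lemma 3 turns this into a centered two-point example on $[0,T]$.

Put $\hat X=\delta X$. Then $n=a\Theta^{-1}\hat X$ and $\hat X=\Lambda e-\delta Bn$, so $\hat X\to\Lambda e$ as $\delta\downarrow0$. Comparing the optimal $a$ with full initial entry gives
$$\int_0^h(1-a)\,\hat X^\top\Theta^{-1}\hat X\,dt\le2\delta\,\Gamma(1).$$
Hence $n\to\Theta^{-1}\Lambda e$. By (2),
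$$0\le\lim_{\delta\downarrow0}\delta(\mathcal C^\varnothing-\mathcal C)=(\bar R_he)^\top\Theta^{-1}\Lambda e,\qquad\bar R_h=\int_0^h\{\Lambda-G(t)\}\,dt.$$
If $\bar R_he$ were not a nonnegative multiple of $\Lambda e$, some $z$ would satisfy $(z^\top\bar R_he)(z^\top\Lambda e)<0$. Taking $\Theta^{-1}$ close to $zz^\top$ would contradict the inequality. Every nonzero vector is therefore an eigenvector of $\Lambda^{-1}\bar R_h$, so $\bar R_h=\omega(h)\Lambda$ with $\omega(h)\ge0=\omega(0)$. Differentiation gives $G(h)=\{1-\omega'(h)\}\Lambda$ and $\omega'(0)\ge0$. ∎

The inequality $\mathcal C\le\mathcal C^\varnothing$ used only one property of supplier behavior:
$$\mathbb E[(p-I_t)^\top n_t]\ge0\quad\text{for almost every }t.$$
Any optimizing risk-neutral price taker has this property if it can cancel its trades on a set of dates without increasing its other costs. The guarantee thus also holds in any square-integrable equilibrium of such traders with private information, exit, or nonquadratic charges.

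### 5.2 A pretrading institution

For exponential decay, $I'=-\rho I+\kappa w$. Integration gives an identity that we use twice:
$$\kappa\,y(w)=(\lambda-\kappa)I_T+\lambda\rho\int_0^TI_t\,dt.\tag{9}$$

**Proposition 5.** *Let $d=1$, $N=0$, and $\kappa\le\lambda$. A pretrading institution has $\mathcal C\le\mathcal C^\varnothing$ in either of the following cases.*

*(a) $\big(\int_0^TG\,dt\big)^2\le2\eta\eta_0$, with any information flow.*

*(b) $G(t)=\kappa e^{-\rho t}$ and $\mathcal F_t=\mathcal F_0$ for all $t<T$.*

*Proof.* Equations (2) and (4) give
$$\mathcal C^\varnothing-\mathcal C=\mathbb E[D\,y(n)]+\langle u,Bu\rangle+\tfrac{\eta_0}2\|u\|^2.\tag{10}$$

(a) Substituting $\lambda D=p+y(w)$ yields
$$\lambda\,\mathbb E[D\,y(n)]=\langle RX,n\rangle+\langle RVu,n\rangle+\langle RVn,n\rangle+\mathbb E[\{y(u)+y(n)\}y(n)].$$
We have $Xn\ge\eta n^2$ and $0\le R\le\lambda$. The first two terms therefore sum to at least $-\lambda\|Vu\|^2/(4\eta)$. Young's convolution inequality bounds this below by $-\lambda\eta_0\|u\|^2/2$. The third term is nonnegative by (8). The fourth is at least $-\mathbb E[y(u)^2]/4$.

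With $z=\int u\,dt$, Cauchy–Schwarz against $\delta_T$ gives
$$|y(u)|\le(\lambda-\kappa)|z|+\sqrt\kappa\,\|u-z\delta_T\|_G .$$
Hence $y(u)^2\le\lambda\{(\lambda-\kappa)z^2+\|u-z\delta_T\|_G^2\}$, and (3) gives $\mathbb E[y(u)^2]\le2\lambda\langle u,Bu\rangle$. Thus (10) is nonnegative.

(b) Waiting has no value, so we may take $a$ constant in time. Condition on $\mathcal F_0$, and write
$$\mu=M_0,\qquad P=\mathbb E_0p,\qquad J=\mu-\int u\,dt,\qquad m=\int n\,dt.$$
By (10), it suffices to show $\mu\,y(n)\ge0$. The case $a=0$ is immediate, and (a) covers $\kappa=0$. Otherwise put $\theta=\kappa/\eta_0$, $\gamma=\kappa a/\eta$, and $\Xi=X-\eta_0u$. Differentiating (4) gives
$$\begin{aligned}X'&=\rho(P-X)+\theta(\Xi-X)-\gamma X,&X_0&=P,\\-\Xi'&=\rho(-\lambda J-\Xi)+\theta(X-\Xi),&\Xi_T&=-(\lambda-\kappa)J.\end{aligned}$$
Also $X_T=\lambda(J-m)$.

Variation of constants writes $X_t$ as a weighted average of $P$, $0$, and earlier values of $\Xi$. It writes $\Xi_t$ as a weighted average of $-\lambda J$, $\Xi_T$, and later values of $X$. The weights on the boundary values are bounded away from zero. Both functions therefore stay in the convex hull of $\{P,0,-\lambda J\}$.

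If $PJ\le0$, change signs so that $P\ge0\ge J$. Then $X\ge0$ and $m\ge0$. The formula for $X_T$ forces $m=0$, hence $n=0$.

Otherwise we may take $P,J>0$. Then $X\le P$, so $I\ge0$. By (9), $\lambda\mu=P+y(w)>0$. There are three sign patterns.

- If $X\ge0$ throughout, then $y(n)\ge0$.
- Suppose $X\ge0$ before some $t_*<T$ and $X\le0$ afterward. Then $m\ge J>0$. Since $R$ is nonincreasing, $y(n)\ge R_{t_*}m\ge0$.
- Suppose $X$ takes a negative value and later a positive value. We treat this case next.

The characteristic polynomial of the system is $(\sigma+\rho+\theta+\gamma)(\sigma-\rho-\theta)+\theta^2$. Its roots satisfy $\sigma_1<0\le\rho<\sigma_2<\rho+\theta$. Write
$$X_t=X_\infty+A_1e^{\sigma_1t}+A_2e^{\sigma_2t}.$$
Since $X_0>0$, the third pattern forces $A_1,A_2>0$. Thus $X_\infty<0$, and convexity gives $X_T>0$. The stationary equations imply
$$\rho P=\Big(\rho+\gamma+\frac{\theta\rho}{\rho+\theta}\Big)X_\infty+\frac{\theta\rho}{\rho+\theta}\lambda J,$$
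so $P<\lambda J$. In $\eta_0u=X-\Xi$, the two exponentials have coefficients $A_i(\rho-\sigma_i)/(\rho+\theta-\sigma_i)$. The first is positive and the second is negative. Hence $u$ decreases to $\{X_T+(\lambda-\kappa)J\}/\eta_0>0$. Finally, (1) gives $y(n)=\lambda J-P+(Vu)_T>0$. ∎

## 6. Refinements when suppliers can wait

Throughout this section, $d=1$.

### 6.1 Information shortly before the auction

The next lemma separates the entry response from price feedback. Take a flow on $[0,1)$ and a variable $Y\in L^2$, with $Y_s=\mathbb E_sY$. Let $a$ maximize $\mathbb E[\int_0^1a_sY_s^2\,ds-\Gamma(\bar a)]$. Define aggregate gross profit by
$$\mathcal G=\mathbb E\int_0^1a_sY_s^2\,ds.$$

**Lemma 6.** *Compress this flow linearly to horizon $h$, and take $D=\sqrt{2\eta/h}\,Y/\lambda$. For any $N$ and either kind of institution,*
$$\lim_{h\downarrow0}(\mathcal C^\varnothing-\mathcal C)=c_*\,\mathbb E\int_0^1Y_s^2\,ds+2\Big(1-\frac\kappa\lambda\Big)\mathcal G,$$
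*where $c_*$ does not depend on $Y$ or on the flow.*

*Proof.* The map $\hat x_s=\sqrt h\,x_{hs}$ is an isometry that commutes with $S$, and $\lambda\hat M_s=\sqrt{2\eta}\,Y_s$. The rates are bounded by (6), while $\|B\|=O(h)$ and $R\to\lambda-\kappa$ uniformly. Equation (4) gives the strong limits
$$\hat X\to\lambda\hat M,\qquad\hat v_j\to\lambda\hat M/\eta_j,\qquad\hat u\to(2\lambda-\kappa)\hat M/\eta_0,$$
with $\hat u=0$ in the auction-only case. Lemma 1 gives $\hat n\to a\lambda\hat M/\eta$ weakly. Hence $\langle RM,n\rangle\to2(1-\kappa/\lambda)\mathcal G$. Every other term of $\mathcal C^\varnothing-\mathcal C$ in (2) tends to a fixed multiple of $\|\hat M\|^2$. ∎

### 6.2 The classification

**Theorem 7 (Refinements and activation costs).** *Let $\kappa<\lambda$.*

*(a) Suppose $F(0)=1$, $N=0$, and the institution is auction-only. There is a function $c$ with $c'<0$, depending only on $(\lambda,G,\eta)$, such that*
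$$\mathcal C=\mathcal C^\varnothing+\int_0^Tc'(T-t)\,\mathbb E[M_t^2]\,dt.$$
*Every refinement therefore weakly lowers cost.*

*(b) Suppose $F(0)<1$. For every $T$, every $N$, and either kind of institution, there are centered finite-valued targets with strictly harmful refinements of each of the following kinds.*

1. *The two flows have the same forecast process $M$.*
2. *The finer flow announces the exact target at one date. The coarser flow announces its sign at that date and its size later.*

*Proof.* (a) Let $k$ solve the Volterra equation $\eta k+Vk=1$. Then $k(0)=1/\eta$. Since $G'\le0$, differentiation gives $\eta k'\ge-\kappa k$ as long as $k\ge0$. Hence $k>0$ everywhere. Put
$$\chi(h)=\int_0^h\{\lambda-G(h-t)\}k(t)\,dt,\qquad c=\frac\lambda{1+\chi}.$$
Then $\chi'>0$, so $c'<0$. With $M_{0-}=P_{0-}=0$, define
$$P_t=\int_{[0,t]}c(T-s)\,dM_s,\qquad n_t=\int_{[0,t]}k(t-s)\,dP_s.$$
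Stochastic Fubini gives $\eta n+Vn=P$ and $y(n)=\int_{[0,T)}\{\lambda-c(T-s)\}\,dM_s$. Thus $\mathbb E_tp=P_t$ and $\eta n=X$. This is the equilibrium, with $a=1$. The saving is
$$\mathbb E[D\,y(n)]=\int_{[0,T)}\{\lambda-c(T-s)\}\,d\,\mathbb E[M_s^2].$$
Since $c(0)=\lambda$, integration by parts proves the formula. A refinement weakly increases each $\mathbb E[M_t^2]$.

(b) By Lemmas 3 and 6, it suffices to find refinements on $[0,1)$ that lower the limit in Lemma 6. Put $\varphi(x)=xF(x)$. The function
$$x-\varphi(x)=x\{1-F(x)\}$$
is nonnegative, is positive somewhere, and tends to zero because $F$ has finite mean.

*A variance forecast.* A nonnegative concave function on $(0,\infty)$ is nondecreasing. Hence $\varphi$ is not convex. Since $\varphi$ is continuous and convexity is local, there are $x_0>0$ and $x_1,x_2\in[x_0,1.08x_0]$ with
$$\varphi(\bar x)>\tfrac12\{\varphi(x_1)+\varphi(x_2)\},\qquad\bar x=\tfrac12(x_1+x_2).$$
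Let $i$ be uniform on $\{1,2\}$, let $Z$ be an independent symmetric sign, and set
$$Y=\sqrt{x_0}+\sqrt{2(x_i-x_0)}\,Z.$$
Both flows reveal $(i,Z)$ at time $1/2$. The finer flow also reveals $i$ at time zero. They have the same forecast process.

Expected gross profit from initial entry is $x=\bar x$ in the coarse flow and $x=x_i$ in the fine flow. Profit remaining at time $1/2$ is $Y^2/2\le0.98x_0<x$. The advantage of entering initially over waiting is
$$x-f-\mathbb E_0(Y^2/2-f)_+ .$$
It is nonincreasing in $f$, zero at $f=x$, and negative above $x$. Initial entry is therefore optimal for $f\le x$, and higher types never enter. The refinement lowers $\mathcal G$ from $\varphi(\bar x)$ to $\{\varphi(x_1)+\varphi(x_2)\}/2$.

*An earlier announcement.* The properties of $x-\varphi(x)$ give $0<x_1<x_*$ with $\varphi(x_*)-\varphi(x_1)>x_*-x_1$. Since $\int F'\le1$, there are arbitrarily large differentiability points at which $xF'(x)$ is arbitrarily small. We can therefore choose $x_2>x_*$ with
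$$\varphi(x_*)-\varphi(x_1)-(x_*-x_1)\varphi'(x_2)>0.\tag{11}$$
Let $Y=\sqrt{x_1}$ with probability $\epsilon$ and $Y=\sqrt{x_2}$ otherwise. The fine flow reveals $Y$ at time zero. The coarse flow reveals it at $s=\epsilon\theta$, where $\theta=(x_*-x_1)/x_2$.

In the coarse flow, initial entry is optimal when
$$s(\mathbb EY)^2\ge\mathbb E\big(f-(1-s)Y^2\big)_+.$$
For small $\epsilon$, the cutoff is $f_\epsilon=(1-s)x_1+\theta(\mathbb EY)^2$, which tends to $x_*$. Further entry occurs only in the high state, up to cost $(1-s)x_2$. Thus
$$\mathcal G_{\rm coarse}=\epsilon\varphi(f_\epsilon)+(1-\epsilon)\varphi\big((1-s)x_2\big),\qquad\mathcal G_{\rm fine}=\epsilon\varphi(x_1)+(1-\epsilon)\varphi(x_2).$$
Their difference, divided by $\epsilon$, tends to the left side of (11). The two values of $\mathbb E\int Y_t^2\,dt$ differ by $s\operatorname{Var}(Y)=O(\epsilon^2)$. For small $\epsilon$, the coarse flow has the larger saving. ∎

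With $G=0$, $T=1$, and only initial information, equilibrium rates are constant and the game reduces to that of Qureshi (2026). Its Internet Appendix A shows that every one-date refinement is favorable when $\lambda=\eta_0=\eta=1$ and costs are exponential. Part (b) applies to that same economy.

The first construction also gives variance forecasts a role under risk neutrality. They change expected future trading profit and hence current entry.

### 6.3 Gaussian learning

**Theorem 8 (Harmful Gaussian information).** *Let $G=0$ and $N=0$, with an auction-only institution. Suppose the support of $F$ has minimum $f_0>0$. Let $Z_0,\dots,Z_3$ be independent standard normals, and take*
$$D=\sigma(Z_0+Z_1+Z_2+Z_3),\qquad T=4\ell+3.$$
*For $j\ge1$, reveal $Z_j$ at time $T-4+j$. There are $\sigma,\ell>0$ for which revealing $Z_0$ at time zero costs strictly more than revealing it at time $3\ell$.*

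*Proof.* *Step 1: cost as a derivative.* When $G=0$, for any flow,
$$\begin{aligned}\mathcal V&:=\min_{a\in\mathcal A,\,n\in\mathcal H}\mathbb E\Big[\frac\lambda2\Big(D-\int n\,dt\Big)^2+\int\frac{\eta n^2}{2a}\,dt+\Gamma(\bar a)\Big]\\&\phantom:=\max_{p\in L^2}\Big\{\mathbb E\Big[pD-\frac{p^2}{2\lambda}\Big]-\Pi(P)\Big\},\end{aligned}\tag{12}$$
where $P_t=\mathbb E_tp$ and $0/0=0$. Indeed,
$$\frac\lambda2x^2\ge px-\frac{p^2}{2\lambda},\qquad\frac{\eta n^2}{2a}-Pn\ge-a\pi(P).$$
These inequalities place every primal value above every dual value, and the equilibrium gives equality.

The dual formula makes $\mathcal V$ convex in $\sigma$. Holding the optimal $(a,n)$ fixed gives a smooth upper bound that touches it. Hence $\mathcal V$ is differentiable, with
$$\mathcal V'(\sigma)=\mathbb E[pD]/\sigma=\mathcal C/\sigma.\tag{13}$$
Let $\mathcal V_\ell$ be the value when $Z_0$ precedes $Z_1$ by $\ell$ time units. The bounds below do not depend on the uninformative period before $Z_0$. By (13) and the mean value theorem, it suffices to find $\ell$ and $\sigma_1<\sigma_2$ such that $\mathcal V_\ell-\mathcal V_{4\ell}$ is larger at $\sigma_1$ than at $\sigma_2$.

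Define the *late game* on $[0,3)$ by deleting $Z_0$ and revealing $Z_j$ at $j-1$. Denote its value by $\mathcal V_*$ and its equilibrium by $(a,n,p,P)$. Uniqueness and symmetry give $\mathbb Ep=0$. Put $q(\sigma)=\Pr(\bar a=0)$.

*Step 2: an upper bound.* In the primal problem, activate mass $\alpha$ when $Z_0$ is revealed and buy $\sigma Z_0$ uniformly over the next $\ell$ units of time. Then use the late flow $n$ with mass $\alpha\vee a$. This gives
$$\mathcal V_\ell-\mathcal V_*\le\frac{\eta\sigma^2}{2\alpha\ell}+\Gamma(\alpha)\Pr(\bar a<\alpha).$$
Take $\alpha=\beta/\sqrt\ell$, use $\Gamma(\alpha)/\alpha\to f_0$, and take the infimum over $\beta>0$. Then
$$\limsup_{\ell\to\infty}\sqrt\ell\,(\mathcal V_\ell-\mathcal V_*)\le\sigma\sqrt{2\eta f_0\,q(\sigma)}.\tag{14}$$

*Step 3: lower bounds.* Use the late price $p$ in the dual problem. Its conditional mean is zero before the late game, and the independent variable $Z_0$ does not improve entry decisions. Hence $\mathcal V_\ell\ge\mathcal V_*$ for every $\sigma$ and $\ell$.

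Now fix $\sigma_1$ with $9\lambda^2\sigma_1^2<\eta f_0$. By (7), $\mathbb Ep^2\le3\lambda^2\sigma_1^2$, so $\mathbb E\int_0^3\pi(P)\,dt<f_0/2$. Use the dual variable
$$p+\delta\operatorname{sign}(Z_0),\qquad\delta=\sqrt{\eta f_0/\ell}.$$
Total flow profit before the late game is $\ell\delta^2/(2\eta)=f_0/2$. For large $\ell$, entry before the late game is therefore unprofitable for every type. With $\Pi_*$ denoting late-game profit, Lemma 1 shows that supplier profit is
$$\tfrac12\{\Pi_*(P+\delta)+\Pi_*(P-\delta)\}=\Pi_*(P)+o(\delta).$$
The dual value exceeds $\mathcal V_*$ by $\delta\sigma_1\mathbb E|Z_0|+o(\delta)$. Combining this with (14) at lead $4\ell$ gives
$$\liminf_{\ell\to\infty}\sqrt\ell\,(\mathcal V_\ell-\mathcal V_{4\ell})(\sigma_1)\ge\sigma_1\sqrt{\eta f_0}\,\big(\mathbb E|Z_0|-2^{-1/2}\big)>0,\tag{15}$$
because $\mathbb E|Z_0|>0.79$.

*Step 4: the probability of no late entry.* Write $t_j=j-1$. Compare the optimal $a$ with full entry at $t_j$ on an arbitrary event in $\mathcal F_{t_j}$. This gives
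$$\mathbb E_{t_j}\int_{t_j}^3(1-a)P^2\,dt\le K:=2\eta\,\Gamma(1).$$
The event that $a=0$ on $[0,j)$ belongs to $\mathcal F_{t_j}$, and $P$ is constant on $[t_j,j)$. On this event $P_{t_j}^2\le K$, and no inventory has been acquired. Consequently
$$M_{t_j}=\frac{P_{t_j}}\lambda+\frac1\eta\Big\{(3-t_j)P_{t_j}-\mathbb E_{t_j}\int_{t_j}^3(1-a)P\,dt\Big\}.$$
The last conditional expectation is at most $\sqrt{3K}$ in absolute value. Hence $|M_{t_j}|\le K'$ on this event, with $K'$ independent of $\sigma$. On $\{\bar a=0\}$, all three late signals satisfy $|Z_j|\le2K'/\sigma$. Therefore $q(\sigma)=O(\sigma^{-3})$.

By (14) and $\mathcal V_{4\ell}\ge\mathcal V_*$,
$$\limsup_{\ell\to\infty}\sqrt\ell\,(\mathcal V_\ell-\mathcal V_{4\ell})(\sigma_2)=O(\sigma_2^{-1/2}).$$
Choose $\sigma_2>\sigma_1$ so that this bound is below (15), and then choose $\ell$ large. ∎

## 7. Large strategic suppliers

A large supplier accounts for the effect of a current trade on its own later trades. It may trade against the current spread, so the proof of Theorem 4 no longer applies directly. In this section, $d=1$ and the institution is auction-only.

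### 7.1 When the guarantee survives

**Theorem 9.** *Let $\kappa\le\lambda$. For every $N$, all charges, and every target, $\mathcal C\le\mathcal C^\varnothing$ in each of the following cases.*

*(a) $G$ is constant, with any information flow.*

*(b) $G$ is completely monotone and $\lambda\ge5\kappa$, with any information flow.*

*(c) $G(t)=\kappa e^{-\rho t}$ and $\mathcal F_t=\mathcal F_0$ for all $t<T$.*

*Proof.* With $y=y(w)$, we have $\lambda(\mathcal C^\varnothing-\mathcal C)=\mathbb Ey^2+\mathbb E[py]$. By (4),
$$\mathbb E[py]=\langle RI,w\rangle+\langle RX,n\rangle+\sum_j\big\{\eta_j\langle Rv_j,v_j\rangle+\langle v_j,B(Rv_j)\rangle\big\}.$$
By (8), only the terms $\langle v_j,B(Rv_j)\rangle$ can be negative.

(a) Here $R$ is a nonnegative constant, so (3) applies. This includes $\kappa=0$, which we now exclude.

(b) By Bernstein's theorem, $G$ is a mixture of exponentials $e^{-\rho t}$ with total mass $\kappa$. Order kernels by positive semidefiniteness. For $x,x'\ge0$ and $m=x\wedge x'$,
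$$e^{-\rho|x-x'|}-e^{-\rho(x\vee x')}=e^{-\rho x}e^{-\rho x'}\,e^{\rho m}(e^{\rho m}-1).$$
This is the covariance of a scaled, time-changed Brownian motion. Hence $G(x\vee x')\preceq G(|x-x'|)$. Comparing Fourier transforms gives
$$e^{-(\rho+\rho')|x-x'|}\preceq e^{-\rho|x-x'|}+e^{-\rho'|x-x'|}.$$
Mixing these inequalities and using the Schur product theorem yields
$$G(|x-x'|)\,G(x\vee x')\preceq G(|x-x'|)^2\preceq2\kappa\,G(|x-x'|).\tag{16}$$

Fix a path of $v=v_j$, and put $q=\int v\,dt$ and $H_t=G(T-t)$. The quantity $\langle v,B(Rv)\rangle$ is the expectation of
$$\frac12\iint G(|t-s|)\,(\lambda-H_{t\wedge s})\,v_tv_s\,dt\,ds+q\int(\lambda-H)^2v\,dt.$$
By (16), the first term is at least $(\lambda/2-\kappa)\|v\|_G^2$. Completing the square in $q$ bounds the second below by
$$-\Big(\int Hv\,dt-\frac1{2\lambda}\int H^2v\,dt\Big)^2.$$
Apply Cauchy–Schwarz against $\delta_T$ for the kernels $G$ and $G^2$. With (16), it gives
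$$\Big|\int Hv\,dt\Big|\le\sqrt\kappa\,\|v\|_G,\qquad\Big|\int H^2v\,dt\Big|\le\sqrt{2\kappa^3}\,\|v\|_G.$$
The sum is nonnegative because, for $\lambda\ge5\kappa$,
$$\frac\lambda2-\kappa\ge\frac{3\kappa}2>\kappa\Big(1+\frac\kappa{\sqrt2\,\lambda}\Big)^2.$$

(c) Condition on $\mathcal F_0$ and change signs so that $P=\mathbb E_0p\ge0$. We show $y\ge0$. The spread $X=P-I$ is continuous. Let $X^*=\max_{[0,T]}X\ge X_0=P$.

For supplier $j$, put $q=\int v_j\,dt$, $\theta=\kappa/\eta_j$, and
$$\zeta_t=\int_t^TG(s-t)v_{j,s}\,ds-G(T-t)q.$$
Then $\zeta'=\rho\zeta-\kappa v_j$ and $\zeta_T=-\kappa q$. Integration gives $\zeta_0+\rho\int\zeta\,dt=0$. Equation (4) reads $\eta_jv_j=X-\lambda q-\zeta$, so
$$-\zeta'+(\rho+\theta)\zeta=\theta(X-\lambda q).$$
If $\lambda q>X^*$, the source and terminal value are negative. Then $\zeta<0$ throughout, contradicting the integral identity. Hence $\lambda q\le X^*$.

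The function $\tilde\zeta=\zeta+\lambda q-X^*$ now has $\tilde\zeta_T=(\lambda-\kappa)q-X^*\le0$ and
$$-\tilde\zeta'+(\rho+\theta)\tilde\zeta=\theta(X-X^*)+\rho(\lambda q-X^*)\le0.$$
Thus $\tilde\zeta\le0$, which means $\eta_jv_j\ge X-X^*$. Also $\eta n=aX\ge X-X^*$.

Put $e=X^*-X\ge0$. We have $I\le e$ and $w\ge-Ke$ for a constant $K$. Therefore
$$e'=-\rho I+\kappa w\ge-(\rho+\kappa K)e.$$
Since $e$ vanishes somewhere, Gronwall's inequality forces $e_0=0$. Hence $X^*=P$ and $I\ge0$. Equation (9) gives $y\ge0$. ∎

### 7.2 Trading ahead of late entrants

**Theorem 10 (Strategic reversal).** *Let $N=1$, fix $\eta,\eta_1>0$, and let $F$ be supported in $[f_0,f_1]\subset(0,\infty)$. There are a horizon $T$, a kernel $G(t)=e^{-\rho t}$ with $\rho>0$, an auction impact $\lambda>1$, a centered four-point target, and a flow with two announcement dates for which $\mathcal C>\mathcal C^\varnothing$.*

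*Proof.* Start with $\lambda=1$ and $\rho=0$. Then $R=0$ and $X_t=M_t-W_t$, where $W_t=\int_0^tw\,ds$. The large supplier's condition is
$$\eta_1v_t=X_t-\mathbb E_t\int_t^Tv_s\,ds.\tag{17}$$

First consider a final unit interval with a known target and entered mass $\alpha\in\{0,1\}$. The spread $x$ and the rate $v$ solve
$$x'=-v-\alpha x/\eta,\qquad\eta_1v'=-\alpha x/\eta,\qquad\eta_1v(1)=x(1).$$
Solving backward from $x(1)>0$ makes both functions positive. Normalize the solution by $x(0)=1$, and put
$$\beta_\alpha=\eta_1v(0)=1-\int_0^1v\,dt.$$
For $\alpha=0$, the rate is constant and $\beta_0=\eta_1/(1+\eta_1)$. For $\alpha=1$, it is strictly decreasing, so $\beta_1>\beta_0$. Fix $K$ so large that an initial spread of size $K$ yields gross profit above $f_1$ to a small supplier when $\alpha=1$.

Let $\ell=\epsilon^{-3/2}$ and $T=\ell+1$. The target is revealed at $\ell$, with no earlier information. It equals $-K$ with probability $\epsilon$. Its other value is chosen so that
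$$\mu:=\mathbb ED=\frac{\epsilon K(\beta_1-\beta_0)}{2\beta_0}>0.$$
That other value is $O(\epsilon)$.

Consider the following profile. All small suppliers enter at $\ell$ if $D=-K$, and none enters otherwise. Let $\beta$ equal $\beta_1$ or $\beta_0$ accordingly. The large supplier acquires $q$ at a constant rate before $\ell$. Afterward, play follows the solution above, scaled by $D-q$.

Before $\ell$, equation (17) reduces to $\eta_1q/\ell=\mathbb E[\beta(D-q)]$. Since $\mathbb E[\beta D]=-\beta_0\mu$, it holds with
$$q=-\frac{\beta_0\mu}{\eta_1/\ell+\mathbb E\beta}=-\mu\,\{1+o(1)\}.$$

We verify entry for small $\epsilon$. Expected gross profit from entering before $\ell$ is $O(\ell\epsilon^2)+O(\epsilon)<f_0$. At $\ell$, remaining profit is $O(\epsilon^2)$ in the ordinary state and exceeds $f_1$ in the rare state. The profile is therefore the equilibrium. It satisfies
$$\mathbb E\int_0^T(T-t)M_tw_t\,dt=\mathbb E\Big[D\int_0^TW_t\,dt\Big]=\frac{\mu q\ell}2+O(\epsilon).$$
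The first term on the right is negative and of order $\epsilon^{1/2}$. Fix $\epsilon$ so that the sum is negative.

Now let $\rho>0$, keeping $\lambda=1$. As $\rho\downarrow0$, we have $R_t/\rho\to T-t$ uniformly, and the rates converge weakly by Theorem 2. Equation (2) gives
$$\lim_{\rho\downarrow0}\frac{\mathcal C^\varnothing-\mathcal C}\rho=\mathbb E\int_0^T(T-t)M_tw_t\,dt<0.$$
Fix a small $\rho>0$. By the same continuity, the strict inequality survives for $\lambda$ slightly above one. Lemma 3 centers the target. ∎

The large supplier sells early although the forecast is positive. It expects competition after the rare negative announcement, but has the market to itself otherwise. The price effect of its early sales then decays, while the purchases that cover them raise the auction price.

## 8. Conclusion

The three favorable rankings of the one-date game respond differently to waiting. For an auction-only institution facing price takers, the comparison with no anticipation holds for every information flow and supplier charge under an exact condition on impact. For one asset with $\kappa<\lambda$, the ranking of all refinements holds only when activation is free. The Gaussian ranking can fail. With exponential decay and $\kappa\le\lambda$, paying more than for a surprise requires a large supplier, positive resilience, and information after the initial date. These three features together can produce such a loss.

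The results concern open-loop play, risk neutrality, and an exogenous target. The adverse constructions establish signs and do not measure losses in actual markets. The constant five in Theorem 9 is not claimed to be sharp. We have not settled the guarantee for a pretrading institution outside the two cases of Proposition 5.
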